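# Universal Adversarial Perturbations of Logarithmic Size against Support Vector Machines and Other Piecewise Convex Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear support vector machines (SVMs), Su, Li and Cui determined the fooling rate of a universal adversarial perturbation (uAP) whose norm may be arbitrarily large. We ask how large the norm has to be. Our main result concerns every classifier made of $m$ convex cells, including multiprototype SVMs, nearest neighbor rules and decision trees, and also randomized classifiers with $m$ log-concave cells. On Gaussian data, a single perturbation of norm $O(\log m)$ reduces the accuracy of such a classifier to nearly that of a constant guess, in any dimension. For the randomized class, this bound is optimal up to powers of $\log\log m$. For deterministic multiprototype SVMs, we prove a lower bound of $(\log m)^{3/4-o(1)}$. For linear SVMs with $c$ classes, we give an explicit uAP with a guarantee for every data distribution, and obtain the optimal order $\sqrt{\log c}$ on sub-Gaussian data.

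## 1. Introduction

Machine learning systems are often used where an attacker can modify the input, and very small modifications can change their decisions [20]. As in [19], we distinguish perturbations that depend on the sample (sAP), perturbations that depend only on its class (cuAP), and universal perturbations, which are the same for all samples (uAP). We recall what is known about each type.

The size of sAP is well understood. For linear classifiers it is given by a formula [14]. For nearest neighbor rules and tree ensembles, Yang et al. [21] computed it by splitting the input space into convex cells. Fawzi et al. [8] showed that on standard Gaussian data, every classifier with balanced classes has sAP of norm $O(1)$ at most samples. A typical sample in $\mathbb R^p$ has norm $\sqrt p$, so these perturbations are very small. Khoury and Hadfield-Menell [10] showed that robustness to sAP on two concentric spheres can require exponentially many linear regions.

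As for uAP, it was discovered by Moosavi-Dezfooli et al. [12], who also observed that it favors a few dominant labels. The existence theorems in [13] rest on geometric hypotheses. If the decision boundary is locally flat and its normals lie near a subspace of dimension $n$, then there is a universal direction of about $\sqrt n$ times the size of sAP. A second theorem assumes shared directions of positive curvature. Dohmatob et al. [7] treated compact decision regions carrying the uniform measure. For a classifier with $m$ prototypes, the subspace argument gives a factor $\sqrt{\min\{m,p\}}$, even when its flatness hypothesis holds.

The work on cuAP is mostly algorithmic. Zhang et al. [22] attacked a chosen group of classes. Gupta et al. [9] gave a data-independent formula for class-wise perturbations.

Su, Li and Cui [19] studied all three types for linear SVMs. They used the convex geometry of the decision regions to show that a uAP can fool all classes but one, provided that its norm is sufficiently large. They related the norm to the fooling rate only for binary linear SVMs with Gaussian classes. They also suggested that adversarial perturbations come from a lack of flexibility in the classifier. This leaves two questions: how large must a uAP be, and how much does additional flexibility protect against it?

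In this paper, we measure flexibility by the number $m$ of convex cells. Our contributions are as follows. Firstly, for multiclass linear SVMs we give an explicit uAP whose guarantee depends on neither the dimension nor the number of classes (Theorem 3.2). Secondly, we prove our main result: on Gaussian data, every classifier with $m$ cells has a uAP of norm $O(\log m)$, with no hypothesis on its normals, curvature or margin (Theorem 4.2). Thirdly, we construct classifiers showing that the exponent of $\log m$ is optimal (Theorem 5.1). For standard Gaussian data and fixed tolerance, the worst-case norms are as follows.

| Classifier | Lower bound | Upper bound |
|---|---|---|
| Linear SVM, $c$ classes | $\sqrt{\log c}$ | $O(\sqrt{\log c})$ |
| Deterministic, $m$ cells | $(\log m)^{3/4}/(\log\log m)^5$ | $O(\log m)$ |
| Randomized, $m$ cells | $\log m/(\log\log m)^8$ | $O(\log m)$ |

The main outside ingredient is the Gaussian correlation inequality of Royen [18], in the centered form due to Nakamura and Tsuji [15].

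Section 2 introduces the models. Sections 3 and 4 treat linear SVMs and general piecewise convex classifiers, respectively. Section 5 constructs the robust classifiers, and Section 6 concludes.

## 2. Optimization Models for Universal Adversarial Perturbations

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\gamma$ for the standard Gaussian measure. Logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1. Classification models

A multiprototype SVM [1] has $m$ affine scores and a label $\ell(i)\in[c]$ for each of them. Its decision function is

$$
\hat k(x)=\ell\Big(\arg\max_{i\in[m]}\,(w_i^\top x+b_i)\Big), \tag{2.1}
$$

with ties broken by the smallest index. The case $m=c$, $\ell(i)=i$ is the multiclass linear SVM [5]. Our results do not depend on how the parameters were trained.

**Definition 2.1.** An *$m$-cell classifier* consists of labels $\ell(1),\dots,\ell(m)\in[c]$ and log-concave Borel functions $\varphi_1,\dots,\varphi_m:\mathbb R^p\to[0,1]$ with $\sum_i\varphi_i\equiv1$. On input $x$, it draws cell $i$ with probability $\varphi_i(x)$ and outputs $\hat k(x)=\ell(i)$. It is *deterministic* if the $\varphi_i$ are the indicators of a partition of $\mathbb R^p$ into convex sets.

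Model (2.1) is a deterministic $m$-cell classifier. So is the $k$-nearest neighbor rule on $n$ points, with $m\le n^k$. A forest of $T$ trees with linear splits and $N$ leaves each has $m\le N^T$; see [21]. Sampling from a softmax of affine scores is a randomized example.

### 2.2. General optimization framework

**Assumption 2.2.** The pair $(X,Y)$ is a random sample in $\mathbb R^p\times[c]$, independent of the randomness of the classifier and of the attacker. We put $\theta_l=P(Y=l)$ and $\theta_{\max}=\max_l\theta_l$.

The uAP problem is

$$
\max_{\|r\|\le\xi}\ G(r),\qquad G(r)=P\big(\hat k(X+r)\ne Y\big). \tag{2.2}
$$

When $\hat k$ is deterministic and $Y=\hat k(X)$, the quantity $G(r)$ is the fooling rate of [12, 19]. When $Y$ is the true label, it is the error rate under attack.

**Remark 2.3.** Our target is $1-\theta_{\max}$, the error rate of the best constant guess. No higher value can be guaranteed in general. For instance, a balanced binary linear SVM has fooling rate at most $1/2$ for every $\xi$ [19].

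## 3. Adversarial Perturbations for Multiclass Linear SVMs

In this section, we give an explicit uAP and bound the norm that it needs.

**Assumption 3.1.** Assumption 2.2 holds, $\hat k$ is a multiclass linear SVM, and $Y=\hat k(X)$. Class indices range only over classes with $\theta_l>0$. These classes have distinct vectors $w_l$.

### 3.1. The case of arbitrary data

For a sample $x$ of class $j$, let

$$
D(x)=\max_{l\ne j}\frac{(w_j-w_l)^\top x+b_j-b_l}{\|w_j-w_l\|}
$$

be its largest distance to a hyperplane separating class $j$ from another class. If $x$ can be moved into each class by an sAP of norm at most $\rho$, then $D(x)\le\rho$.

Fix $t\in(0,1]$ and define

$$
\Phi(l)=\sum_j\theta_j\|w_l-w_j\|,\qquad 
s(l)=\min\Big\{\sum_j\alpha_j\|w_l-w_j\|:\ 0\le\alpha_j\le\theta_j,\ \sum_j\alpha_j=t\Big\}.
$$

Let $l^*$ maximize $\Phi(l)-2s(l)$, and let $\alpha$ attain the minimum in $s(l^*)$. Both are found by sorting distances. Put $e_j=(w_{l^*}-w_j)/\|w_{l^*}-w_j\|$ for $j\ne l^*$, and $e_{l^*}=0$.

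**Theorem 3.2.** *Under Assumption 3.1, the vector*

$$
r=\xi\sum_j(\theta_j-\alpha_j)e_j \tag{3.1}
$$

*has norm at most $\xi$ and satisfies*

$$
G(r)\ge1-\theta_{l^*}-700t-P\big(D(X)\ge\xi t/2\big).
$$

*In particular, if $D(X)\le\rho$ almost surely, then for every $\lambda\ge3$ some uAP of norm at most $\lambda\rho$ has fooling rate at least $1-\theta_{\max}-C/\lambda$.*

*Proof.* Write $\beta_j=\theta_j-\alpha_j\geq0$, $u=\sum_j\beta_je_j$ and $d_j=\|w_{l^*}-w_j\|$. Define

$$
B_{ij}=\|w_i-w_j\|-\langle e_j,w_i-w_j\rangle\ge0 .
$$

Then $\langle e_j,w_{l^*}-w_i\rangle=d_j-\|w_i-w_j\|+B_{ij}$. The triangle inequality gives $\sum_j\alpha_j\|w_i-w_j\|\ge td_i-s(l^*)$. Summing with weights $\beta_j$ and using the choice of $l^*$, we obtain

$$
\begin{aligned}
d_i\langle u,e_i\rangle
&\ge\Phi(l^*)-2s(l^*)-\Phi(i)+td_i+\sum_j\beta_jB_{ij}\\
&\ge td_i-2s(i)+\sum_j\beta_jB_{ij}.
\end{aligned}
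$$

Let $U=\{i\ne l^*:\langle u,e_i\rangle<t/2\}$. Every $i\in U$ satisfies

$$
0\le\sum_j\beta_jB_{ij}<2s(i)-td_i/2. \tag{3.2}
$$

Write $\theta(N)=\sum_{j\in N}\theta_j$. We claim that for each $i\in U$, the set

$$
N_i=\{j\in U:\ d_j\le d_i,\ \langle e_i,e_j\rangle\ge-1/2\}
$$

has $\theta(N_i)\le114t$. We may assume $\theta(N_i)\ge t$. Then $s(i)\le2td_i$, so (3.2) gives $\sum_j\beta_jB_{ij}\le\frac72td_i$. It also gives $s(i)>td_i/4$. Hence the classes $j$ with $\|w_i-w_j\|\le d_i/4$ have total weight less than $t$.

Consider any other $j\in N_i$ and the triangle $w_{l^*},w_i,w_j$. Its angle at $w_{l^*}$ is at most $120^\circ$. Since $d_j\le d_i$, its angle at $w_j$ is at least its angle at $w_i$, and so is at least $30^\circ$. Therefore

$$
B_{ij}\ge(1-\cos30^\circ)\|w_i-w_j\|\ge d_i/32 .
$$

These classes have $\beta$-weight at most $112t$, and thus $\theta$-weight at most $113t$. The claim follows.

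Let $Q$ be the sum of $\theta_i\theta_j$ over pairs in $U^2$ with $\langle e_i,e_j\rangle\ge-1/2$. By the claim, $Q\le228t\,\theta(U)$. On the other hand,

$$
0\le\Big\|\sum_{i\in U}\theta_ie_i\Big\|^2\le Q-\tfrac12\big(\theta(U)^2-Q\big),
$$

so $Q\ge\theta(U)^2/3$. Thus $\theta(U)\le684t$.

Finally, let $x$ have class $j\notin U\cup\{l^*\}$ and $D(x)<\xi t/2$. Then $\langle r,e_j\rangle>D(x)$. At $x+r$, class $l^*$ has a strictly larger score than class $j$, so $x$ is fooled. The last assertion follows by taking $t=3/\lambda$. ∎

**Remark 3.3.** Formula (3.1) combines directions of the form used for cuAP in [19], all aimed at one class. Selecting that class by maximizing a potential is in the spirit of Bang's plank argument [3]. The function $s$ is a version of the distance to a measure [4]. The inradius theorem for affine partitions [2] fools all classes but one at norm $O(c\rho)$. Theorem 3.2 removes the factor $c$ by giving up a small fraction of the data.

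**Remark 3.4.** The order $1/\lambda$ is optimal. Let $u_1,\dots,u_c$ be equally spaced on the unit circle, and let $\mathbf e_j$ be the standard basis of $\mathbb R^c$. Take $w_j=(u_j,\varepsilon\mathbf e_j)$ and $b_j=0$. The $w_j$ are linearly independent, so there are points $x_j$ with $w_l^\top x_j=-\|w_l-w_j\|$ for all $l$. For $X$ uniform on these points, $D(X)=1$.

Suppose that $\|r\|\le\lambda$ and that the planar part of $r$ is zero or makes an angle at most $1/(2\lambda)$ with $u_j$. For small $\varepsilon$ and all $l\ne j$,

$$
\langle r,w_l-w_j\rangle\le\tfrac12\|u_l-u_j\|+\sqrt2\,\varepsilon\lambda<\|w_l-w_j\|.
$$

Thus $x_j$ is not fooled, and $G(r)\le1-1/(2\pi\lambda)+1/c$.

### 3.2. The case of sub-Gaussian data

**Corollary 3.5.** *Let Assumption 3.1 hold. Suppose that $P(\langle u,X-\mu\rangle\ge a)\le e^{-a^2/(2\sigma^2)}$ for all unit vectors $u$ and all $a\ge0$. For every $\delta\in(0,1)$, there is $r$ with*

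$$
\|r\|\le C\sigma\delta^{-1}\sqrt{\log(2c/\delta)},\qquad G(r)\ge1-\theta_{\max}-\delta .
$$

*The order $\sqrt{\log c}$ is optimal, even for standard Gaussian data.*

*Proof.* Call a class heavy if $\theta_l\ge\delta/(4c)$. The other classes have total weight at most $\delta/4$. Put $a=\sigma\sqrt{2\log(4c^2/\delta)}$.

For heavy $j\ne l$, let $g_{jl}(x)$ be the signed distance appearing in the definition of $D$. Since $P(g_{jl}(X)\le0)\ge\theta_l$, we have $g_{jl}(\mu)\le a$. By a union bound, all $g_{jl}(X)$ are less than $2a$ with probability at least $1-\delta/4$. Now apply Theorem 3.2 to $X$ conditioned on having a heavy class, with $t=\delta/1400$ and $\xi=4a/t$.

For optimality, take $X\sim N(0,I_c)$, $\hat k(x)=\arg\max_lx_l$ and $\|r\|\le\sqrt{\log c}$. At most $(\log c)^3$ indices have $|r_l|>1/\log c$. With probability $1-o(1)$, all of them have $X_l\le0.3\sqrt{\log c}$. By the classical limit law for Gaussian extremes, with probability $1-o(1)$ the largest coordinate exceeds $1.4\sqrt{\log c}$ and leads the second largest by more than $2/\log c$. Hence $G(r)=o(1)$, uniformly in $r$. ∎

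## 4. Adversarial Perturbations for Piecewise Convex Classifiers

When several cells share a label, moving a sample out of its cell need not fool the classifier. We therefore look for a perturbation that makes the new label almost independent of the sample.

**Assumption 4.1.** Assumption 2.2 holds, $\hat k$ is an $m$-cell classifier with $m\ge2$, and $X\sim N(\mu,\Sigma)$. The largest eigenvalue of $\Sigma$ is $\sigma^2$.

**Theorem 4.2.** *Under Assumption 4.1, for every $\delta\in(0,1)$ there is a random vector $R$ such that*

$$
\|R\|\le C\sigma\delta^{-9}\log m\qquad\text{and}\qquad E\,G(R)\ge1-\theta_{\max}-\delta .
$$

*The law of $R$ depends on neither the labels $\ell(i)$ nor the way $Y$ depends on $X$. In particular, some fixed $r$ within this norm bound has $G(r)\ge1-\theta_{\max}-\delta$.*

We will show that two independent attacks on the same sample land in almost independent cells. Subsection 4.1 reduces this to the condition that each cell is almost invariant under translation by the centroid of the other. Subsection 4.2 achieves that condition by a fixed point argument.

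We use three known facts.

- **(F1)** Marginals of log-concave functions are log-concave [17].
- **(F2)** A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ [11, Lemma 5.5].
- **(F3)** If $F_1,F_2\in L^1(\gamma)$ are log-concave and $\int xF_1\,d\gamma=\int xF_2\,d\gamma=0$, then $\int F_1F_2\,d\gamma\ge\int F_1\,d\gamma\int F_2\,d\gamma$. This is [15, Theorem 2.4 and Lemma 2.6], applied to $F_i(x)e^{-\|x\|^2/2}$ as in [15, Section 2.2].

Below, $\|\cdot\|_1$ is the norm of $L^1(\gamma)$. A function $F$ is *centered* if $\int xF\,d\gamma=0$.

### 4.1. Correlation of almost invariant cells

**Lemma 4.3.** *Let $F,F_0$ be log-concave, with $F_0$ centered, $\int F_0\,d\gamma=1$ and $\|F-F_0\|_1\le\eta<1/256$. Then there is a centered log-concave function $\tilde F\le F$ with $\int\tilde F\,d\gamma\ge1-4\eta^{1/4}$.*

*Proof.* We may assume $\eta>0$. Let $y$ have law $F_0\,d\gamma$, and put $\rho=\min(F,F_0)(y)/F_0(y)$. Then $E(1-\rho)^2\le E(1-\rho)\le\eta$. Consider the convex function

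$$
\Psi(u)=E\big[\rho\max(\langle u,y\rangle,-1)\big].
$$

It is differentiable, because $y$ has a density.

For $u\ne0$, let $Z=\langle u,y\rangle$ have standard deviation $s$. By (F1) and (F2),

$$
P(|Z|\le as)\le2a\qquad(a>0). \tag{4.1}
$$

Hence $EZ_+=E|Z|/2\ge s/8$. By Cauchy–Schwarz, $\Psi(u)\ge s/8-s\sqrt\eta-1\ge s/16-1$. The covariance of $y$ is nonsingular, so $\Psi$ attains its minimum.

At a minimizer $u$, we have $E[\rho\,y\,1_{Z>-1}]=0$. Thus

$$
\tilde F=\min(F,F_0)\,1_{\{\langle u,\cdot\rangle>-1\}}
$$

is centered and log-concave. If $u=0$, its integral is at least $1-\eta$. Otherwise, $E[\rho Z1_{Z>-1}]=0$ and $EZ=0$ give

$$
E[\rho|Z|1_{Z\le-1}]=E[(1-\rho)Z]\le s\sqrt\eta .
$$

Splitting at $|Z|=s\eta^{1/4}$ and using (4.1), we get $E[\rho1_{Z\le-1}]\le3\eta^{1/4}$. So $\int\tilde F\,d\gamma\ge1-\eta-3\eta^{1/4}$. ∎

For a function $f$ and a vector $v$, put

$$
\Delta(f,v)=\|f(\cdot+v)-f\|_1+\|f(\cdot-v)-f\|_1 .
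$$

**Lemma 4.4.** *Let $f,f'$ be bounded log-concave probability densities with respect to $\gamma$, with centroids $a=\int xf\,d\gamma$ and $a'=\int xf'\,d\gamma$. Then*

$$
\int ff'\,d\gamma\ge1-5\Delta(f,a')^{1/4}-4\Delta(f',a)^{1/4}.
$$

*Proof.* Put $\eta=\Delta(f,a')$ and $\eta'=\Delta(f',a)$. The claim is trivial unless both are less than $1/256$. Define

$$
F(y)=f(y+a+a')e^{-\langle a,y\rangle-\|a\|^2/2},\qquad F'(y)=f'(y+a+a')e^{-\langle a',y\rangle-\|a'\|^2/2}.
$$

The substitution $x=y+a+a'$ gives

$$
\int ff'\,d\gamma=e^{-\langle a,a'\rangle}\int FF'\,d\gamma .
$$

The function $F_0(y)=f(y+a)e^{-\langle a,y\rangle-\|a\|^2/2}$ is a centered log-concave probability density with respect to $\gamma$. Moreover, $\|F-F_0\|_1=\|f(\cdot+a')-f\|_1\le\eta$. The same reasoning applies to $F'$. By Lemma 4.3 and (F3),

$$
\int FF'\,d\gamma\ge(1-4\eta^{1/4})(1-4\eta'^{1/4}).
$$

Finally, $\psi(t)=\log\int f(x+ta')\,d\gamma(x)$ is concave by (F1), with $\psi(0)=0$ and $\psi'(0)=\langle a,a'\rangle$. Therefore $e^{-\langle a,a'\rangle}\ge e^{\psi(-1)}\ge1-\eta$. Multiplying the bounds completes the proof. ∎

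### 4.2. Construction of the uAP

Write $X=\mu+\Sigma^{1/2}X_0$ with $X_0$ standard Gaussian. Composition with this affine map preserves Definition 2.1, and $\|\Sigma^{1/2}r\|\le\sigma\|r\|$. So we may assume $X\sim\gamma$.

Fix an integer $L\geq 1$, and let $t_0,t_1,\dots,t_L$ be independent and uniform on $[-2,2]$. For $V=(v_1,\dots,v_L)\in(\mathbb R^p)^L$ and $z=(V,i)$, define

$$
\varphi_z(x)=E_t\,\varphi_i\Big(x+\sum_{s=1}^Lt_sv_s\Big),\quad \kappa_z=\int\varphi_z\,d\gamma,\quad f_z=\frac{\varphi_z}{\kappa_z},\quad a_z=\int xf_z\,d\gamma .
$$

Each smoothed cell $\varphi_z$ is log-concave by (F1). We have $\kappa_z=0$ only if $\varphi_i=0$ almost everywhere, and then $f_z$ and $a_z$ are not needed.

A probability measure $\pi$ on $\mathbb R^p$ determines a law $P_\pi$ for $z$: draw $V\sim\pi^{\otimes L}$, and then draw $i$ with probability $\kappa_{(V,i)}$. The next lemma makes the smoothing directions have the same law as the centroids of the cells that they smooth.

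**Lemma 4.5.** *There is $\pi$ with $\int\|v\|^2d\pi\le2\log m$ such that $a_z\sim\pi$ when $z\sim P_\pi$.*

*Proof.* By Jensen's inequality and $\varphi_z\le1$,

$$
e^{\|a_z\|^2}\le\int e^{\langle a_z,x\rangle}f_z\,d\gamma\le e^{\|a_z\|^2/2}/\kappa_z .
$$

Thus, for every $V$,

$$
\sum_i\kappa_z\|a_z\|^2\le2\sum_i\kappa_z\log(1/\kappa_z)\le2\log m .
$$

Let $\mathcal P$ be the set of probability measures with second moment at most $2\log m$. It is convex and weakly compact. The map taking $\pi$ to the law of $a_z$ under $P_\pi$ sends $\mathcal P$ into itself.

This map is weakly continuous. Indeed, moving the translation onto the Gaussian density shows that $\kappa_z$ and $\kappa_za_z$ are continuous in $V$. So $V\mapsto\sum_i\kappa_z\chi(a_z)$ is bounded and continuous whenever $\chi$ is. The Schauder–Tychonoff theorem now gives a fixed point. ∎

**Lemma 4.6.** *For any $\pi$, if $z\sim P_\pi$ and $v_0\sim\pi$ are independent, then*

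$$
E\,\Delta(f_z,v_0)\le16\sqrt{2\log m/L}.
$$

*Proof.* Let $v_0,\dots,v_L$ be independent with law $\pi$, and put $H=(X,v_0,\dots,v_L)$. Let $J$ be the cell drawn on input $X+\sum_{s=0}^Lt_sv_s$. The $t_s$ are independent given $H$, so the conditional mutual informations satisfy

$$
\sum_{s=0}^LI(t_s;J\mid H)\le I(t_0,\dots,t_L;J\mid H)\le\log m .
$$

By symmetry, $I(t_0;J\mid H)\le\log m/L$.

Given $H$ and $t_0=t$, cell $i$ has probability $h_i(t)=\varphi_{(V,i)}(X+tv_0)$. Let $\bar h_i$ and $D_i$ be the averages of $h_i$ and $|h_i-\bar h_i|$ over $[-2,2]$. Pinsker's inequality gives

$$
E\sum_iD_i\le\sqrt{2\log m/L}.
$$

Since $\int_{-2}^2(\bar h_i-h_i)_+=2D_i$, each of the intervals $[-2,-1]$ and $[1,2]$ contains a point where $h_i\ge\bar h_i-2D_i$. By log-concavity, this inequality holds throughout $[-1,1]$. Both $(h_i(t))_i$ and $(\bar h_i)_i$ sum to one, so $\sum_i|h_i(t)-\bar h_i|\le4\sum_iD_i$ for $|t|\le1$. Consequently,

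$$
\sum_i\big(|h_i(1)-h_i(0)|+|h_i(-1)-h_i(0)|\big)\le16\sum_iD_i .
$$

The expectation of the left side is $E\,\Delta(f_z,v_0)$. ∎

*Proof of Theorem 4.2.* Take $\pi$ from Lemma 4.5. Let $z=(V,i)$ and $z'=(V',i')$ be independent with law $P_\pi$, and put $K=\int f_zf_{z'}\,d\gamma$. Each centroid has law $\pi$ and is independent of the other cell. Lemmas 4.4 and 4.6, with Jensen's inequality, give

$$
E(1-K)_+\le9\big(16\sqrt{2\log m/L}\big)^{1/4}\le20(\log m/L)^{1/8}.
$$

Since $E_zf_z=1$ almost everywhere, $EK=1$. Hence $E(K-1)_+$ obeys the same bound.

Let $R_0=\sum_{s=1}^Lt_sv_s$ with $V\sim\pi^{\otimes L}$. For almost every $x$,

$$
q_l(x):=P\big(\hat k(x+R_0)=l\big)=E_z\big[1_{\ell(i)=l}\,f_z(x)\big].
$$

It follows that

$$
\sum_l\operatorname{Var}q_l(X)=E\big[1_{\ell(i)=\ell(i')}(K-1)\big]\le20(\log m/L)^{1/8}.
$$

Choose $L=\lceil80^8\delta^{-16}\log m\rceil$, so that the right side is at most $\delta^2/4$. Then

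$$
P\big(\hat k(X+R_0)=Y\big)=E\,q_Y(X)\le\sum_l\theta_l\,Eq_l(X)+\Big(\sum_l\operatorname{Var}q_l(X)\Big)^{1/2}\le\theta_{\max}+\frac\delta2 .
$$

Finally, $E\|R_0\|^2\le\frac83L\log m$. Let $R=R_0$ if $\|R_0\|^2\le6L\log m/\delta$, and $R=0$ otherwise. By Markov's inequality, $P(R\ne R_0)\le\delta/2$. Also $\|R\|\le C\delta^{-17/2}\log m$. The construction used neither $\ell$ nor $Y$. ∎

**Corollary 4.7.** *Let $X\sim N(0,I_p)$. If an $m$-cell classifier has accuracy greater than $\theta_{\max}+\delta$ under every uAP of norm at most $\varepsilon\sqrt p$, then $m\ge\exp(\delta^9\varepsilon\sqrt p/C)$.*

*Proof.* Otherwise the perturbation of Theorem 4.2 has norm at most $\varepsilon\sqrt p$. ∎

For fixed $\delta$ and $\sigma=1$, a $k$-nearest neighbor rule on $n$ points therefore has a uAP of norm $O(k\log n)$. A forest of $T$ trees with $N$ leaves each has one of norm $O(T\log N)$.

## 5. Classifiers That Resist Universal Perturbations

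In this section, we show that Theorem 4.2 is nearly optimal. We also show that the square root in Corollary 3.5 does not survive when cells share labels.

**Theorem 5.1.** *In each of the following cases, for all large $m$ there are a dimension, a standard Gaussian $X$, a label $Y\in\{-1,1\}$ with $P(Y=1)=\frac12+o(1)$, and a classifier such that $\sup_{\|r\|\le\xi}G(r)=o(1)$.*

1. *The classifier is randomized, it has at most $m$ cells, and $\xi=\log m/(\log\log m)^8$.*
2. *The classifier is a multiprototype SVM (2.1) with at most $m$ prototypes, and $\xi=(\log m)^{3/4}/(\log\log m)^5$.*

In the second case, the fooling rate is at most $G(r)+G(0)$, so it is also $o(1)$.

### 5.1. A label that is stable under translation

Let $g\to\infty$ through powers of two, and put $\omega=\log g$. Split $x\in\mathbb R^p$, with $p=gn$ and $n\le g^3$, into $n$ blocks $x^{(b)}\in\mathbb R^g$. Define

$$
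h(t)=e^{-t^2/2}\cos(\omega t),\qquad B(y)=\frac1g\sum_{l=1}^gh(y_l),\qquad S_0(x)=\sqrt{\frac gn}\sum_{b=1}^nB(x^{(b)}),
$$

and let $Y=\operatorname{sign}S_0(X)$.

We have $|h|\le1$, $|h'|\le C\omega$ and $|h''|\le C\omega^2$. Shifting the contour in $\int e^{-t^2/2-(t-s)^2/2+i\omega t}\,dt$ by $i\omega/2$ gives

$$
|E\,h(X_1+s)|\le e^{-\omega^2/4}\qquad\text{for all }s\in\mathbb R. \tag{5.1}
$$

This is smaller than every power of $1/g$. Hence $E\,B(X^{(1)}+r)^4\le C/g^2$ for all $r\in\mathbb R^g$. Also $\operatorname{Var}h(X_1)\to1/(2\sqrt3)$. By the central limit theorem, $S_0(X)$ tends in law to a centered nondegenerate Gaussian. In particular, $P(Y=1)\to1/2$.

**Lemma 5.2.** *Let $W:\mathbb R^g\to[0,1]$ possibly depend on a random seed independent of $X$. Suppose that*

- *(a) $E_X(BW)(X^{(1)}+r)=o(p^{-1/2})$, uniformly in $r$ and in the seed;*
- *(b) $E[1-W(X^{(1)}+r)]=o(1)$, uniformly for $\|r\|^2\le g/\omega^4$, where the expectation includes the seed.*

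*Put $S(x)=\sqrt{g/n}\sum_b(BW)(x^{(b)})$. Suppose that, given the seed, a classifier outputs $1$ with log-odds $\Lambda(x)$. If $\Lambda(X+r)-\lambda S(X+r)$ is bounded in probability for some $\lambda\to\infty$, uniformly for $\|r\|^2\le p/\omega^5$, then $G(r)=o(1)$ uniformly on this ball.*

*Proof.* It suffices to show that $E(S(X+r)-S_0(X))^2\to0$. Given the seed, the blocks are independent, and the mean of this difference is $o(1)$ by (a) and (5.1). So we need

$$
\frac gn\sum_bE\big[(BW)(X^{(b)}+r^{(b)})-B(X^{(b)})\big]^2\to0 .
$$

Each expectation is $O(1/g)$. At most $n/\omega$ blocks have $\|r^{(b)}\|^2>g/\omega^4$, and they contribute $o(1)$. For any other block,

$$
E\big[B(X^{(b)}+r^{(b)})-B(X^{(b)})\big]^2\le C\omega^2\|r^{(b)}\|^2/g^2+4e^{-\omega^2/2}=o(1/g).
$$

Moreover, at $X^{(b)}+r^{(b)}$, condition (b) gives $E[B^2(1-W)^2]\le\big(EB^4\cdot E(1-W)\big)^{1/2}=o(1/g)$. ∎

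### 5.2. The case of randomized classifiers

*Proof of Theorem 5.1(1).* Take $n=\lceil g\omega^7\rceil$ and $\beta=\omega^{-1/2}$. The seed is a uniform vector $d\in\{-1,1\}^g$. Let $a_1,\dots,a_g$ be the orthonormal rows of $g^{-1/2}\mathsf H\operatorname{diag}(d)$, where $\mathsf H$ is a Hadamard matrix. Define

$$
Z(y)=1+\frac1g\sum_j\cosh(\beta\langle a_j,y\rangle),\qquad W=4/Z^2 .
$$

As a function of any one coordinate, $W$ is holomorphic and bounded by $4$ on the strip $|\operatorname{Im}y_l|\le\omega/2$. This is because each hyperbolic cosine has positive real part there. The contour shift used for (5.1) therefore proves (a). Condition (b) follows from $1-W\le Z-2$ and

$$
E\cosh\big(\beta\langle a_j,X^{(1)}+r\rangle\big)\le\exp\big(\beta^2(1+\|r\|^2/g)/2\big)=1+o(1).
$$

Expand $Z=\sum_{\nu=0}^{2g}Z_\nu$, where $Z_0=1$ and each $Z_\nu$ is the exponential of an affine function. For a direction $u$, put $Q=\partial_u^2Z/Z$. Since $Z_0$ is constant, Cauchy–Schwarz gives $(\partial_u\log Z)^2\le(1-1/Z)Q$. Together with orthonormality, this yields

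$$
\partial_u^2\log Z\ge Q/Z,\qquad \|u\|^2/g\le\omega ZQ .
$$

Consequently,

$$
|\partial_uB|\le C\omega^{3/2}\sqrt{ZQ},\quad|\partial_u^2B|\le C\omega^3ZQ,\quad|\partial_uW|\le CZ^{-2}\sqrt Q,\quad|\partial_u^2W|\le CZ^{-2}Q .
$$

It follows that $|\partial_u^2(BW)|\le C\omega^3\,\partial_u^2\log Z$.

Let $\Lambda(x)=c_0\omega^{-3}\sum_b(BW)(x^{(b)})$. For a small absolute constant $c_0>0$, we have

$$
|\partial_u^2\Lambda|\le\partial_u^2\sum_b\log Z(x^{(b)})\qquad\text{for every }u\in\mathbb R^p. \tag{5.2}
$$

For each seed $d$, each $(\nu_1,\dots,\nu_n)$ and each $\tau\in\{-1,1\}$, define a cell with label $\tau$ by

$$
\varphi(x)=2^{-g}\,\frac1{1+e^{-\tau\Lambda(x)}}\prod_b\frac{Z_{\nu_b}(x^{(b)})}{Z(x^{(b)})}.
$$

These functions sum to one. They are log-concave by (5.2), since $-\log(1+e^{-t})$ is concave and has derivative in $(0,1)$.

Given the seed, the log-odds are $\Lambda=\lambda S$ with $\lambda=c_0\omega^{-3}\sqrt{n/g}\to\infty$. By Lemma 5.2, $G(r)=o(1)$ for $\|r\|\le g\omega$. The number of cells is $2^{g+1}(2g+1)^n=\exp(\Theta(g\omega^8))$. Taking the largest $g$ for which this is at most $m$ proves the claim. ∎

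### 5.3. The case of multiprototype SVMs

Here we recover a sum over all coordinates from a maximum over subsets of them. Related devices appear in random polytope constructions in Gaussian space [6, 16]. Our construction must in addition work under every allowed translation.

*Proof of Theorem 5.1(2).* Take $n=\lceil g^2\omega^5\rceil$, $\varepsilon=g^{-1/2}$ and $\eta=c_0\varepsilon/\omega^2$. We consider $\|r\|\le g^{3/2}$, which is within the range of Lemma 5.2. Define

$$
M(t)=(\cosh t)^\varepsilon,\qquad M_\pm=M\pm\eta h,\qquad A(y)=\frac1g\sum_lM(y_l),\qquad W=1/A .
$$

We have $(\log M)''=\varepsilon/\cosh^2t$. The function $h/M$ and its first two derivatives are bounded in absolute value by $C\omega^2/\cosh^2t$. So for small $c_0$ and large $g$, both $\log M_\pm$ are convex and $1$-Lipschitz.

Firstly, we check the conditions of Lemma 5.2. Condition (b) follows from $1-W\le A-1$ and $M(t)\le e^{\varepsilon|t|}$, since $\varepsilon|r_l|\le\omega^{-2}$ in that condition. For (a), fix $l$ and write $A=A'+(M(y_l)-1)/g$, where $A'\ge1$ does not depend on $y_l$. Then

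$$
\frac1A=\frac1{A'}-\frac{M(y_l)-1}{gA'^2}+O\Big(\frac{(M(y_l)-1)^2}{g^2}\Big).
$$

Multiply by $h(y_l)$ and integrate over $y_l\sim N(r_l,1)$. The first term is negligible by (5.1). The function $M$ is holomorphic on $|\operatorname{Im}t|\le1$, with $|M(t)|\le e^{|\operatorname{Re}t|}$. A contour shift by $i$ thus bounds the second term by $Ce^{-\omega}/g=C/g^2$. The third term is $O(g^{-2})$, because $|h|(M-1)^2$ is bounded. Since $g^{-2}=o(p^{-1/2})$, condition (a) holds.

Secondly, we build a random multiprototype SVM. Let $\psi_\pm$ be the maximum of the tangent lines of $\log M_\pm$ at the multiples of $1/n$ in $[-g^2,g^2]$. On this interval, $|\psi_\pm-\log M_\pm|\le2/n$. For $\tau\in\{-1,1\}$ and $I=(l_1,\dots,l_n)\in[g]^n$, give the label $\tau$ to the score

$$
F^\zeta_{\tau,I}(x)=\sum_b\psi_\tau\big(x^{(b)}_{l_b}\big)+\zeta_{\tau,I},
$$

where $\zeta$ is a table of independent standard Gumbel variables. By the Gumbel-max identity, $(\tau,I)$ has the largest score with probability proportional to $\exp\sum_b\psi_\tau(x^{(b)}_{l_b})$. On $[-g^2,g^2]^p$, the log-odds of label $1$ are therefore

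$$
\sum_b\log\frac{A+\eta B}{A-\eta B}(x^{(b)})+O(1)=2\eta\sqrt{\frac ng}\,S(x)+O\Big(1+\eta^3\sum_b|B(x^{(b)})|^3\Big).
$$

The point $X+r$ lies in this cube with probability $1-o(1)$. The expected error term is $O(1+\eta^3ng^{-3/2})=O(1)$, and $\eta\sqrt{n/g}\to\infty$. Let $G_\zeta(r)$ be the error rate for a fixed table. Lemma 5.2 gives $\sup_rE_\zeta G_\zeta(r)=o(1)$.

Thirdly, we remove the randomness. If $\|r-r'\|\le1/g$, then $|G_\zeta(r)-G_\zeta(r')|=o(1)$ uniformly in $\zeta$. Indeed, $X$ and $X+r'-r$ are within $1/g$ in total variation. Their labels differ with probability $o(1)$, because $S_0$ is $C\omega$-Lipschitz. The ball of perturbations has a $1/g$-net of size $g^{Cp}$. By Hoeffding's inequality and a union bound, there are $T=p^2$ tables $\zeta_0,\dots,\zeta_{T-1}$ with

$$
\sup_r\frac1T\sum_jG_{\zeta_j}(r)=o(1).
$$

Add one more Gaussian coordinate $x_0$ to the data, and put $N=gT$. Let $\nu(x_0)$ be the integer in $[-Ng^2,Ng^2]$ nearest to $Nx_0$. Translating a standard Gaussian variable by $j/N$, with $j\le T$, changes its law by at most $1/g$. So for $|r_0|\le g^{3/2}$, the residue of $\nu(X_0+r_0)$ modulo $T$ is within $o(1)$ of uniform in total variation. The classifier that selects its table by this residue has error $o(1)$, uniformly over all perturbations of norm at most $g^{3/2}$.

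To put this classifier in the form (2.1), use the scores

$$
K(2\nu Nx_0-\nu^2)+F^{\zeta_{\nu\bmod T}}_{\tau,I}(x),\qquad|\nu|\le Ng^2 .
$$

As $K\to\infty$, their decision converges almost everywhere to that of the preceding classifier. For fixed $g$, the densities of all perturbed samples are dominated by one integrable function. Hence some finite $K$ preserves the uniform error bound.

Each score is a maximum of at most $(3g^2n)^n$ affine functions. The number of prototypes is therefore at most $\exp(Cn\omega)\le\exp(Cg^2\omega^6)$. Taking the largest $g$ for which this bound is at most $m$ completes the proof. ∎

## 6. Conclusions

We have shown that on Gaussian data, every classifier with $m$ convex or log-concave cells has a universal adversarial perturbation of norm $O(\log m)$, in any dimension. The exponent of $\log m$ is optimal for this class. Flexibility does protect against uAP, as suggested in [19], but the number of cells must grow exponentially with the norm to be resisted. For linear SVMs the order is $\sqrt{\log c}$, and it is attained by an explicit formula.

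Three questions remain open. For deterministic classifiers, we have located the exponent only between $3/4$ and $1$. The proof of Theorem 4.2 uses a fixed point and has large constants, so it does not give a practical attack. Finally, that theorem needs Gaussian data, and we do not know whether it extends to log-concave data.
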